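# LOADING DEEP TRIANGULAR NETWORKS: A CLASSIFICATION OF ALL BOOLEAN NODE FUNCTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

J. Šíma proved that loading Judd's triangular architectures is NP-complete for the node functions {OR, NAND} and some related sets, and asked for an extension to other node function sets. We classify all 65535 nonempty sets of two-input Boolean functions. For 339 of them loading takes polynomial time. For 196 we prove NP-completeness under deterministic reductions. For the remaining 65000, which include Šíma's sets, we prove NP-completeness under randomized reductions, even when every task is promised either to be performable or to admit no configuration correct on a fraction $1/2+\varepsilon$ of its items. For these 65000 sets, the randomized exponential time hypothesis also excludes loading a task $T$ at depth $d$ in time $2^{O(d^{2-\delta})}|T|^{O(1)}$ for any $\delta>0$. Under that hypothesis, exhaustive search is therefore nearly optimal.

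## 1. The Relevance of the Node Function Set

Judd (1990) modelled supervised learning as the problem of assigning functions to the nodes of a given network so that it reproduces given examples. He proposed triangular networks as a test case for the effect of depth. Šíma (1994) showed that this case is NP-complete for every set of node functions that contains {OR, NAND} or {AND, NOR} and is contained in {0, 1, OR, AND, NOR, NAND}. He pointed out that his argument depends on this choice and called for a generalization.

Pyramidal networks were studied further by de Souto and de Oliveira (1999) and by Windisch (2005), who proved another NP-completeness theorem for them. We have not had access to the full texts of these two papers, and claim no priority for the bare NP-hardness of any individual set treated there. We know of no earlier classification of all sets, and of no earlier approximation threshold or nearly tight time bound for this architecture.

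When the wiring is free, fitting examples takes polynomial time over every finite Boolean basis, and the answer depends only on the functions that the basis generates (see ten Cate 2026). The triangle behaves differently. Each of $\{1,\mathrm{NOR}\}$, $\{0,\mathrm{NOR}\}$ and $\{x,\mathrm{NOR}\}$ generates all Boolean functions, yet they fall into three different cases of our classification.

We also strengthen the conclusion for Šíma's own sets. His reduction places all its choices in the first layer, so it can yield a time bound of at most $2^{\Omega(d)}$. Ours stores information throughout the triangle and gives $2^{d^{2-o(1)}}$ under the randomized exponential time hypothesis. It also shows that doing noticeably better than guessing is hard. This reduction is randomized, with one-sided error. Whether all the hard cases are NP-hard under deterministic reductions remains open.

## 2. The Loading Problem and Three Kinds of Node Function Sets

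The **triangular architecture** of depth $d$ has nodes $(t,i)$ for $0\le t\le d$ and $0\le i\le d-t$. We call $t$ the **layer** and $i$ the **column**. Layer 0 holds the inputs $u_0,\dots,u_d$. A node $(t,i)$ with $t\ge1$ has left parent $(t-1,i)$ and right parent $(t-1,i+1)$. The output is the value of the **apex** $(d,0)$.

A **gate** is a Boolean function of $x$ (the left parent) and $y$ (the right parent). Fix a nonempty set $F$ of gates. A **configuration** assigns a gate from $F$ to every node above layer 0. A **task** $T$ is a set of items, each consisting of a stimulus in $\{0,1\}^{d+1}$ and a response bit. The problem $\mathrm{LTA}(F)$ asks whether $(d,T)$ is **performable**, that is, whether some configuration gives all the responses. It clearly belongs to NP.

The eight **affine** gates form the set
$$\mathrm{Aff}=\{0,1,x,y,\bar x,\bar y,\mathrm{XOR},\mathrm{XNOR}\}.$$
The others are AND, OR, NAND, NOR and
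$$D=x\wedge\bar y,\qquad D'=\bar x\wedge y,\qquad I=\bar x\vee y,\qquad I'=x\vee\bar y .$$
The **mirror** of a gate $f$ is $f(y,x)$, and its **dual** is $\neg f(\bar x,\bar y)$. Applying either operation to all of $F$ does not affect the complexity: reverse the stimuli, or complement the stimuli and responses. The phrase "up to symmetry" refers to these two operations.

We call $F$ **easy** if, up to symmetry, it is contained in one of
$$\mathrm{Aff},\quad\{0,1,x,y,\mathrm{AND}\},\quad\{0,x,\mathrm{AND},D\},\quad\{0,1,D,I\},\quad\{1,\mathrm{NOR}\}.$$
We call it **intermediate** if it is not easy but, up to symmetry, is contained in one of
$$U_1=\{0,1,x,y,\mathrm{AND},\mathrm{OR}\},\qquad U_2=\{0,1,\bar x,\bar y,\mathrm{NAND},\mathrm{NOR}\},$$
$$U_3=\{0,1,x,\bar y,D,I'\},\qquad S=\{0,x,y,\mathrm{AND},D,D'\}.$$
All other sets are **rich**. Šíma's sets, the set of all threshold gates and the set of all gates are rich. The set {AND, OR} is intermediate.

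There are 255 nonempty affine sets. Up to symmetry, the nonaffine part of any other easy set is $\{\mathrm{AND}\}$, $\{\mathrm{NOR}\}$, $\{D\}$, $\{D,\mathrm{AND}\}$ or $\{D,I\}$. These cases give $32+4+24+16+8$ sets, so 339 sets are easy. The sets $U_1,U_2,U_3,S$ and their images contain $16+44+72+64=196$ intermediate sets. This leaves 65000 rich sets.

## 3. The Tractability of Loading with Easy Sets

**Theorem 1**

*If $F$ is easy, then $\mathrm{LTA}(F)$ is decidable in polynomial time.*

**Proof:**

Bounded depths are handled by exhaustive search, so let $d\ge10$. Up to symmetry there are five cases.

**I) Affine gates.** Without XOR and XNOR, each node reads at most one parent and computes a constant or a literal. The possibilities can be listed layer by layer. If $F\subseteq\{\mathrm{XOR},\mathrm{XNOR}\}$, there are at most two network functions. We may therefore assume that $\mathrm{XOR}\in F$ and that the set $\Lambda$ of linear parts of the gates has another element.

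Write the output as $\kappa+\sum_{i=1}^n c_iv_i \pmod 2$ in terms of the layer with $n$ nodes, which we call level $n$. Choosing the gates of that layer determines the representation at level $n+1$. We claim that for even $n\ge4$ and $m\ge n+2$, the vector $c=1^n$ leads to every vector of length $m$ listed below, and that no configuration yields any other.

| $\Lambda$, up to mirroring | vectors at level $m$ |
|---|---|
| $\{\mathrm{XOR},x\}$ | all with $c_1=1$ |
| $\{\mathrm{XOR},x,0\}$ | all except $0\cdots01$ |
| $\supseteq\{\mathrm{XOR},x,y\}$ | all |
| $\{\mathrm{XOR},0\}$ | all of even weight, except $10\cdots01$ when $m$ is even |

Suppose $x\in\Lambda$, and start from $1^n$ for any $n$. Choosing between $x$ and XOR at nodes $j,\dots,n$ sets the new coordinates $j+1,\dots,n+1$ arbitrarily.

- Taking $j=1$ gives every vector beginning with 1, including $1^{n+1}$.
- Using 0 before node $j$ gives every vector whose first 1 is at $j\le n$. Using 0 everywhere gives the zero vector.
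- Using $y$ before node $j\ge2$ gives every vector beginning with $01^{j-2}0$. The remaining vectors $01\cdots1$ and $01\cdots10$ arise by applying $y$ everywhere to a vector beginning with 1.

For the restrictions in the first two rows, consider the first node with nonzero coefficient and nonzero linear part. It leaves a 1 at its own position.

If $\Lambda=\{\mathrm{XOR},0\}$, regard vectors as polynomials. A step takes $c$ to $(1+X)b$ for any $b\le c$, so the result has even weight. From $1^n$ we get all vectors of even weight. From all even-weight vectors of odd length, every $b$ except $1\cdots1$ is available. Hence we get all even-weight vectors except $10\cdots01$, including the all-ones vector. This proves the claim.

Using XOR everywhere gives $1^4$ and $1^8$ with $\kappa=0$. If every gate vanishes at $(0,0)$, then $\kappa$ is always 0. Otherwise one of these two vectors also occurs with $\kappa=1$:

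- With XNOR, use it at the apex.
- With $\bar x$, the sequence $1,11,111,1111$ uses it three times. The case of $\bar y$ is symmetric.
- With the gate 1, the sequence $1111,\,11101,\,110011,\,1010101,\,1^8$ uses it three times at nodes with coefficient 1.

Then $\kappa$ is free at level $d+1$. In each case the possible vectors form an affine space with at most one point removed, and Gaussian elimination decides the problem.

**II) $\mathrm{AND}\in F\subseteq\{0,1,x,y,\mathrm{AND}\}$.** The zero function is available exactly when $0\in F$. Call an input safe if it is 1 in all items with response 1. Call a higher node safe if some nonzero gate of $F$ reads only safe parents, and give it the smallest such gate. This is AND if both parents are safe, otherwise a projection if possible, and otherwise 1.

Suppose a configuration computes a nonzero function and accepts the positive items. By induction, every node that it uses is safe, and our configuration computes a function no larger at that node. So it suffices to test ours.

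**III) $D\in F\subseteq\{0,1,D,I\}$.** Put $p_i=u_i\bar u_{i+1}$. Define the event of a node as $D$ applied to its parents. Events of neighbouring nodes are disjoint. Consequently, $D$ applied to two $D$-nodes returns the left one.

If $F\subseteq\{0,D\}$, the network functions are $p_0$ and, when $0\in F$, zero.

Suppose $1\in F$ and $I\notin F$. By induction, each node above layer 0 in column $i$ computes a constant, or some $p_j$ complemented $j-i$ times. All these functions occur at the apex. Constants are immediate. For $p_j$, put the gate 1 at the nodes $(t,j-t)$ with $1\le t\le j$, and $D$ elsewhere.

Suppose $I\in F$. Disjointness shows by induction that every node above layer 0 is a real affine combination of the $p_i$. For $|i-j|\ge2$, we can set $p_i$ and $p_j$ independently while all the others are zero. A combination taking only the values 0 and 1 therefore cannot involve both. Thus the output is $0$, some $p_i$, some $p_i\vee p_{i+1}$, or the complement of one of these.

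Up to complement, each of these functions can be made an event in layer 2. A layer of $D$'s passes each event to the child in the same column, and a layer of $I$'s passes it to the other child. The event can thus be carried to the apex, where its sign is free.

**IV) $D\in F\subseteq\{0,x,\mathrm{AND},D\}$ and $F\not\subseteq\{0,D\}$.** Values never increase up a column. Hence the output depends only on the position $k$ of the first zero input, with $k=d+1$ if there is none. It vanishes for $k=0$.

If $x\in F$, we can compute every comb
$$f_0(u_0,f_1(u_1,\dots f_{m-1}(u_{m-1},u_m)\dots)),\qquad 0\le m\le d,\quad f_i\in F\cap\{\mathrm{AND},D\}.$$
Its value at $k\le m$ is the parity of the number of $D$'s among $f_0,\dots,f_{k-1}$. Its value at $k>m$ is opposite to that at $m$.

With AND available, the combs and $D(u_0u_1,u_1)=0$ give every function of $k$ that vanishes at 0, and consistency is easy to test. Without AND, only the first $D$ in each column matters. The network functions are then the $d+1$ combs of $D$'s and, when $0\in F$, zero.

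It remains to treat $x\notin F$ and $\mathrm{AND}\in F$. We prove two assertions by induction on the layer:

- A node in column $i$ computes 0, a positive monomial $u_i\cdots u_j$, or a negative monomial $u_i\cdots u_{j-1}\bar u_j$. We call $j$ its end.
- The right neighbour of a positive monomial with end $j$ is 0 or has end at most $j+1$.

Let a node have parents $v,w$. If $v$ is positive with end $j$ and $w$ has end $j+1$, the child is a monomial with end $j+1$. Otherwise $w$ is constant where $v=1$, so the child is $v$ or 0. If the child is positive with end $e$, then in either case $w$ is 0 or has end at most $e$. Since ends grow by at most one per layer, the second assertion follows too.

At the apex, the negative monomial with end $j\ge1$ is obtained by using AND below layer $j$ and $D$ elsewhere. For $j\ge2$, changing node $(j-1,1)$ to $D$ gives the positive one. Zero is the AND of two $D$-nodes. The function $u_0$ is lost in layer 1. Finally, $u_0u_1$ is obtainable exactly when node $(1,1)$ can be given the gate 0. This is an explicit list to test.

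**V) $\mathrm{NOR}\in F\subseteq\{1,\mathrm{NOR}\}$.** We may assume $1\in F$. Put $n_i=\mathrm{NOR}(u_i,u_{i+1})$. Consider a node $v$ with grandparents $g_1,g_2,g_3$ above layer 0. If $v$, one of its parents, or $g_2$ has the gate 1, then $v$ is constant. Otherwise $v=g_2\vee g_1g_3$, and so

- $v=g_2$ if $g_1$ and $g_3$ are NOR-nodes, because then $g_1g_3\le g_2$;
- $v=g_2\vee g_3$ if $g_1$ has the gate 1;
- $v=g_1\vee g_2$ if $g_3$ has the gate 1.

It follows by induction that any two neighbours in an odd layer lie in a common set $\{0,1,n_i,n_{i+1},n_i\vee n_{i+1}\}$. Indeed, if one of them absorbs the grandparent that they do not share, the other is constant. So the output lies in such a set for odd $d$, and its complement does for even $d$.

The functions $n_0$, $n_{d-1}$ and their complements cannot occur. The input $u_0$ acts only through node $(2,0)$, which ignores it when $u_1=u_2=0$, and the right end is symmetric.

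All the other listed functions occur. Constants are immediate. Using NOR everywhere gives $\neg(n_0\vee n_1)$ at depth 2 and $n_1$ at depth 3. A triangle of depth at least 2 can be extended on either side by a new border, with NOR at its top two nodes and the gate 1 below them. This adds one unused input and complements the output. □

## 4. The Simulation of One Node Function Set by Another

We say that $F$ **simulates** $G$ if, for each $d$, we can compute in time polynomial in $d$ a depth $d'=O(d)$, a bit $\beta$ and an injection $\eta:\{0,1\}^{d+1}\to\{0,1\}^{d'+1}$ such that

- each coordinate of $\eta$ is a constant or a literal;
- every function of a $G$-triangle of depth $d$ equals $(\psi\circ\eta)\oplus\beta$ for some function $\psi$ of an $F$-triangle of depth $d'$.

The simulation is **ordered** if each variable occurs once in $\eta$, in the natural or the reversed order. Both relations are transitive, and the two symmetries are ordered simulations.

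We construct simulations from short derivations. Let $v,w$ be words of equal length whose letters are Boolean functions of $a,b$. Write $v\to w$ if $w_i=f_i(v_i,v_{i+1})$ for suitable $f_i\in F$. At the last position we require $w_i=f_i(v_i,0)=f_i(v_i,1)$, so that derivations can run side by side. Write $v\Rightarrow w$ for a derivation with an even number of steps.

**Lemma 1**

*Let $s$ be a possibly empty word of constants such that $as$ leads to $as$ in two steps. Then $F$ has an ordered simulation of the set of all gates $g$ with $a\,s\,b\,s\Rightarrow g(a,b)\,s\,b\,s$. This set contains $x$.*

**Proof:**

Pad the derivations to a common length, called a phase. Encode the input as $u_0s\,u_1s\cdots u_ds$ followed by zeros, and regard the place of $u_i$ as register $i$.

Compute the simulated node $(t,i)$ in register $i$ during phase $2t+i$. At that time registers $i$ and $i+1$ hold its two parents. Registers updated in the same phase have equal parity, so their derivations do not overlap. All other registers keep their values. After $2d$ phases the output is in column 0. Keep it there until the depth is at least the length of the encoded word. □

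A **row program** over $W$ transforms a row of signals by two operations: duplicate a signal in place, or replace two neighbours $a,b$ by $g(a,b)$ with $g\in W$. If $x,y\in W$, this includes deletion.

We call $F$ **universal** if it simulates a set $W\supseteq\{x,y\}$ over which some row program computes NAND.

A **mesh** of side $m$ has $m$ wires running rightwards and $m$ running upwards. Each crossing applies an arbitrary map $\{0,1\}^2\to\{0,1\}^2$ to the two wires. The input enters on the lowest horizontal wires, all other wires start at 0, and the output is the final value of one wire.

**Lemma 2**

*(a) If $x,y\in W$, all row programs with $n$ inputs, one output and at most $\ell$ operations are computed by $W$-triangles of depth $2\ell+n$, with one fixed padding of the input by zeros.*

*(b) If $F$ is universal, all meshes of side $m$ are computed by $F$-triangles of depth $O(m)$, with a fixed input encoding and output sign.*

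**Proof:**

(a) The gate $x$ keeps a signal in its column, and $y$ moves it one column left. Start the row in column $\ell$. Each operation takes one layer. For a duplication, move one copy and everything before it left. For a gate, apply it and move everything after the pair left. Finally move the result to column 0 and hold it there.

(b) It suffices to work over $W$. We use the standard planar crossover (see McColl 1981). From the row $a,b$ form $a,c,c,b$ with $c=\mathrm{NAND}(a,b)$. Three more NANDs give $a\oplus b$. Next, the row $a,a\oplus b,a\oplus b,b$ gives $b,a$. Hence all maps $\{0,1\}^2\to\{0,1\}^2$ have row programs shorter than some constant $\Delta$.

Processed by antidiagonals, a mesh is a row of $2m$ signals undergoing $2m-1$ rounds of such maps on disjoint neighbouring pairs. Keep the signals $\Delta$ columns apart. In each round, bring the members of every pair together and run their program as in (a). Then move each signal to the column $2\Delta$ left of the corresponding starting column.

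Signals do not collide, and a round takes at most $4\Delta$ layers. A margin of $O(m)$ columns accommodates the drift, and $O(m)$ further layers bring the output to column 0. □

**Lemma 3**

*Every rich set is universal.*

**Proof:**

First, $\{x,\bar x,g\}$ is universal for every nonaffine $g$. In Lemma 1 with empty $s$, either signal can be negated at will. This yields all eight nonaffine gates, and then $y=(x\wedge y)\vee y$.

It is therefore enough to find $s$ such that $as$ leads in two steps to both $as$ and $\bar as$, together with one nonaffine derivation. We do this for eight families. Where no negation is displayed, $as\to as$ and $as\to\bar as$ are single steps. Holding $a$ for two steps is immediate in every case.

1. $\{\mathrm{AND},h\}$ with $h\in\{\bar x,I,\mathrm{NOR},\mathrm{XNOR}\}$. Negation is $a00\to\bar a10\to\bar a00$. With $c=h(0,b)\in\{1,\bar b\}$,
$$a00b00\to\bar a1c\bar b00\to\bar ac\bar bb00\to(\bar ac)\bar b0\bar b00\to(\bar a\bar b)00b00.$$

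2. $\{\mathrm{AND},\mathrm{NAND}\}$:
$$a10b10\to a11b10\to a1\bar bb10\to a\bar b0b10\to(a\bar b)10b10.$$

3. $\{x,\mathrm{NOR}\}$: $\quad a0b0\to a\bar bb0\to(\bar ab)0b0$.

4. $\{D,\mathrm{NOR}\}$ and $\{D,\mathrm{XNOR}\}$: $\quad a0b0\to a\bar bb0\to(ab)0b0$.

5. $\{D,\bar x\}$: $\quad a0b0\to a1b0\to\bar a\,\bar b\,\bar b0\to(\bar ab)0\bar b0\to(\bar ab)0b0$.

6. $\{D,\mathrm{NAND}\}$. Negation is $a010\to a110\to\bar a010$, and
$$\begin{aligned}a010b010&\to a011b010\to a00\bar bb110\to a01\bar b\,\bar b010\\&\to a1b0\bar b110\to\bar a\,\bar b10b010\to(\bar ab)010b010.\end{aligned}$$

7. $\{0,\mathrm{NOR},\mathrm{XNOR}\}$. Negation is $a00\to\bar a10\to\bar a00$, and
$$a00b00\to\bar a0\bar b\,\bar b00\to ab0b00\to(\bar a\bar b)00\bar b00\to(a\vee b)00b00.$$

8. $\{x,\mathrm{XOR},g\}$ with $g$ nonaffine: $\quad a1b1\to a\bar bb1\to g(a,\bar b)1b1$.

Four more families need a preliminary simulation.

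9. $F=\{\mathrm{AND},\mathrm{XOR}\}$ or $\{D,\mathrm{XOR}\}$. For each $f\in F$ we have $a0b0\to abb0\to f(a,b)0b0$. So $F$ simulates $F\cup\{x\}$, and family 8 applies.

10. $\{D,h,k\}$ with $h\in\{y,D'\}$ and $k(0,0)=1$. The derivation in 9 works for every $F\supseteq\{D,h\}$, as does $a0b0\to0bb0\to b0b0$. Hence
$$\text{every }F\supseteq\{D,h\}\text{ has an ordered simulation of }F\cup\{x,y\}.\tag{1}$$
Row programs now produce $0=D(a,a)$, $1=k(0,0)$, $\bar a=D(1,a)$, and NAND.

11. $\{D,\mathrm{AND},1\}$. We have $a0b0\to a1b0$. This continues to $abb0\to f(a,b)0b0$ for each available $f$, and to $1bb0\to b0b0$. After adding one holding step, we obtain a simulation of $\{D,y,1\}$, which is in family 10.

12. $\{\mathrm{XOR},f\}$ with $f\in\{\mathrm{NOR},\mathrm{NAND}\}$. Write each signal twice. One layer turns $a_0a_0\cdots a_ma_m$ into $0c_00\cdots0c_{m-1}0$, where $c_i$ is either available gate applied to $a_i,a_{i+1}$. The next layer doubles either $c_i$ or $f(0,c_i)$, independently for each $i$. A final $f$ turns the last pair into its complement. Thus $\{\mathrm{XOR},\mathrm{NOR}\}$ simulates $\{\mathrm{OR},\mathrm{NOR}\}$, and $\{\mathrm{XOR},\mathrm{NAND}\}$ simulates $\{1,\mathrm{NAND},\mathrm{XOR}\}$. These are the duals of families 2 and 7.

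It remains to check that every rich $F$ contains one of these sets, up to symmetry. It certainly contains a nonaffine gate.

*Suppose $F$ contains NOR or NAND*, say NOR. It also contains a gate outside $U_2$. Up to mirroring, this gate is $x$, AND, OR, $D$, $I'$, XOR or XNOR. Families 3, 1, 2, 4, 6, 12 and 12 apply, respectively.

*Otherwise, suppose $F$ contains one of $D,D',I,I'$*, say $D$. If it contains $\bar x$, XOR, XNOR or OR, use family 5, 9, 4 or 1. If not, then $F\not\subseteq S$ provides some $k\in\{1,\bar y,I,I'\}$, and $k(0,0)=1$. If $y$ or $D'$ is present, use family 10. If AND is present, use family 1 or 11.

In the remaining case $F\subseteq U_3\cup\{I\}$. Being rich, $F$ contains $I$ and one of $x,\bar y,I'$. The mirror of its dual then contains $D$, $I$ and one of $y,\bar x,D'$, so family 10 or 5 applies.

*Finally, suppose the only nonaffine gates of $F$ are among AND and OR*, and say $\mathrm{AND}\in F$. Since $F\not\subseteq U_1$, it contains $\bar x$, $\bar y$, XNOR or XOR. Use family 1 or 9. □

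## 5. The Intractability of Loading with Intermediate Sets

We first study triangles over $\{x,y,\mathrm{AND},\mathrm{OR}\}$. Following intervals of equal values through a planar monotone circuit is a classical method (Dymond and Cook 1980; see also Beynon and Buckle 1987).

Fix a configuration. For an interval $J$ of inputs and a bit $c$, apply the stimulus that is $c$ on $J$ and $\bar c$ elsewhere. Every gate satisfies $f(0,0)=0$ and $f(1,1)=1$, so the nodes of value $c$ in layer $t$ form an interval $J_t$. Let $\tau_c(J)$ be the first $t$ for which $J_t$ is empty, or $\infty$ if there is none. By monotonicity, enlarging $J$ cannot decrease $\tau_c(J)$.

A **run** of a stimulus is a maximal interval of equal bits. The **lifetime** of a run $J$ of value $c$ is $\tau_c(J)$.

**Lemma 4**

*Neighbouring runs have different lifetimes. If a run of a nonconstant stimulus has a shorter lifetime than each of its neighbours, complementing it does not change the output.*

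**Proof:**

Let $J,J'$ be neighbouring runs. While $J_t$ and $J'_t$ are nonempty, they remain adjacent. Indeed, the node above their junction sees the same pair of values in both defining stimuli, so it belongs to exactly one of $J_{t+1},J'_{t+1}$. Thus the intervals cannot vanish simultaneously, and they cannot both reach the apex.

Now let a run $J$ of value $c$ in a stimulus $u$ satisfy the hypothesis, and let $u'$ be obtained by complementing it. For $t<\tau_c(J)$, monotonicity shows that $u$ gives $c$ on $J_t$ and $\bar c$ on the intervals of the neighbouring runs. On a side with no neighbour, $J_t$ touches the border.

We show by induction that $u$ and $u'$ give equal values outside $J_t$ for $t\le\tau_c(J)$. The step is clear for a node with no parent in $J_t$. A node with such a parent sees, under $u$, the same values as in the definition of $J_{t+1}$. If it lies outside $J_{t+1}$, it therefore has value $\bar c$ under $u$, and also under $u'$ by monotonicity. At $t=\tau_c(J)$ the two layers coincide. □

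**Lemma 5**

*If $F$ is intermediate and is contained in $U_1$, $U_2$ or $U_3$, then $\mathrm{LTA}(F)$ is NP-hard.*

**Proof:**

**I) Passing to monotone gates.** Complement the values in the odd layers for $U_2$, in the odd columns for $U_3$, and nowhere for $U_1$. All gates become monotone. At every node, the two nonaffine gates of the set become AND and OR. Hence a set containing both has an ordered simulation of {AND, OR}.

Otherwise $F$ contains, up to symmetry, one of
$$\{0,\mathrm{NOR}\},\quad\{\bar x,\mathrm{NOR}\},\quad\{\bar x,D'\},\quad\{1,x,D\}.$$
We apply Lemma 1. The first set gives AND and OR through
$$a0b0\to\bar a\,\bar b\,\bar b0\to(ab)0b0,$$
$$a0b0\to\bar a0\bar b0\to abb0\to(\bar a\bar b)0\bar b0\to(a\vee b)0b0.$$
With empty $s$, the set $\{\bar x,g\}$ gives both $\neg g(x,y)$ and $g(\bar x,\bar y)$. These are {OR, AND} for the second set and $\{I',D\}$ for the third. The fourth gives $D$, and gives $\bar y$ through $ab\to1b\to\bar bb$. This is the mirror of the third set. So $F$ always has an ordered simulation of {AND, OR}.

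Next consider AND and OR on a row $a_10a_20\cdots0a_n$. In two layers we can replace two neighbouring signals by their AND, their OR, or either one of them. The first layer turns $a0b$ into $ab$, $a0$ or $0b$, and the second applies the gate. Earlier signals stay in their columns and later ones move left twice.

We thus obtain one fixed encoding under which $F$-triangles of depth $O(n)$ compute every AND–OR formula that uses the variables in order, each at most once. In particular, they compute the conjunction of all variables.

Conversely, take any $F$-configuration that computes a nonconstant function under this encoding and its output sign. Complement nodes as above and, if necessary, complement all nodes and reflect the triangle. We obtain a monotone triangle for this function, whose inputs are constants and one literal of each variable, in order. The signs of the literals do not depend on the configuration. Since the conjunction is computable, they are all positive.

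A nonconstant node with a constant parent copies its other parent, so give it the corresponding projection. Constant nodes are now unused. Give them the gate $x$, and let each constant input repeat the nearest variable. The result is a triangle over $\{x,y,\mathrm{AND},\mathrm{OR}\}$ in which the variables occupy consecutive intervals. Lemma 4 therefore applies to runs of variables.

**II) The task.** We reduce from 3SAT, assuming that no clause contains complementary literals. Each occurrence of a literal receives a block of seven variables $b_1,\dots,b_7$ and the formula
$$w=\bigl(b_1\vee(b_2\wedge(v\vee b_5))\vee b_6\bigr)\wedge b_7,$$
where $v$ is to be chosen as $b_3$ or $b_4$. List the blocks clause by clause. Let $\Phi$ be the conjunction, over the clauses, of the disjunctions of their formulas $w$, with any fixed bracketing.

If $b_3=b_4$ in every block, the value of $\Phi$ does not depend on the choices. Every such stimulus below receives this value as its response. Put
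$$P=0101001,\qquad P^0=0100001,\qquad P^1=0111001.$$
Then $w(P^c)=c$, and $w(P)=1$ exactly when $v=b_4$. The task has three parts.

- **(T1)** For every block, $j\in\{2,5\}$ and $c\in\{0,1\}$, form a stimulus $X_j^c$ as follows. Set $b_j=c$. Fill each subformula hanging off the path from $b_j$ to the root with ones if it is attached by AND, and with zeros if it is attached by OR. Filling $v$ sets both $b_3$ and $b_4$. Include $X_j^c$ and all stimuli obtained from it by complementing one run.
- **(T2)** For each clause, put $P$ in its blocks and ones elsewhere, with response 1. Also include the stimulus with $P^0$ in place of $P$, whose response is 0.
- **(T3)** For each pair of complementary occurrences, put $P$ in their blocks, zeros in the other blocks of their clauses, and ones elsewhere, with response 0. Also include the stimulus with $P^1$ in place of $P$, whose response is 1.

Given a satisfying assignment, choose $v=b_4$ exactly for the true occurrences. Then $\Phi$ performs the task.

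**III) Recovering an assignment.** Suppose the task is performed, and fix a block. It reads $0100c01$ in $X_5^c$. Let $R_1,\dots,R_k=\{b_2\}$ be the runs from the left end up to $b_2$. They are common to $X_5^0$ and $X_5^1$.

Each $R_j$ is a union of hanging subformulas. If its value is $c$, complementing it in $X_5^c$ changes $\Phi$ from $c$ to $\bar c$. By (T1) and Lemma 4, it has a neighbour of shorter lifetime in that stimulus. Since $R_1$ has only one neighbour, the lifetimes decrease along $R_1,\dots,R_k$ and on to the next run of $X_5^1$. Thus
$$\tau_1(\{b_2\})>\tau_0(\{b_3,b_4\})\ge\tau_0(\{b_3\}).$$
In $X_2^c$ the block reads $0c11101$. The same argument from the right end gives
$$\tau_0(\{b_5,b_6\})\ge\tau_0(\{b_6\})>\tau_1(\{b_3,b_4,b_5\})\ge\tau_1(\{b_4\}).$$

Whenever the block holds $P$, the sets $\{b_2\},\{b_3\},\{b_4\},\{b_5,b_6\}$ are consecutive runs. Of the two middle runs, the one with shorter lifetime satisfies the hypothesis of Lemma 4. Call the occurrence selected if this run is $\{b_3\}$.

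In any stimulus, we may therefore replace $P$ by $P^1$ in a selected block, and by $P^0$ in an unselected block, without changing the output. By (T2), every clause has a selected occurrence. By (T3), no two selected occurrences are complementary. So the 3SAT formula is satisfiable. □

For subsets of $S$ we use a theorem of Zuckerman (2007): for every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\delta$ from those of chromatic number at least $N^{1-\delta}$. Colouring reductions for learning go back to Pitt and Valiant (1988). Our cut along two tree paths follows the idea of Lipton and Tarjan (1979).

**Lemma 6**

*If $F\subseteq S$ is intermediate, then $\mathrm{LTA}(F)$ is NP-hard.*

**Proof:**

Up to mirroring, $F$ contains $D$ and one of $y,D'$. By (1) it simulates $\{x,y,D\}$, with an encoding that only inserts zeros.

**I) The task.** Take $\delta=1/27$ and a graph with $N$ large. A stimulus is a constant 1 followed by 54 blocks of $N$ bits, the unit vectors of vertices $v_1,\dots,v_{54}$. Blocks $i$ and $i+27$ are partners. Include with response 1 all tuples in which every pair of partners is equal. Include with response 0 all tuples in which some pair of partners is adjacent.

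**II) Few colours.** Given a colouring with at most $N^{1/27}$ colours, the task is performed by an automaton with at most $N+1$ states whose transitions may depend on the position. It reads the bits from left to right, stores the first 27 colours, and compares them with the last 27.

We implement it by a row program. Represent a state $j\in\{0,\dots,l\}$ by signals $Y_0=1,Y_1,\dots,Y_l$, where $Y_i=1$ exactly for $i\le j$. They stand immediately before the unread input. Each of the following takes $O(1)$ operations.

- Exchange states $j-1$ and $j$ by replacing $Y_j$ with $D(Y_{j-1},D(Y_j,Y_{j+1}))$, or with $D(Y_{l-1},Y_l)$ if $j=l$.
- Split the last state according to the next bit $b$ by appending $D(Y_l,b)$.
- Merge states $j-1$ and $j$ by deleting $Y_j$.

To read a bit, bring each state to the last position and split it. Then delete the bit, sort the states by their successors, and merge. This takes $O(N^2)$ operations. At the end, merge into a rejecting state 0 and an accepting state 1, and output $Y_1$.

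By Lemma 2(a), there are a depth $d=O(N^3)$ and an encoding, both independent of the colouring, for which the task is performable.

**III) Many colours.** Suppose the chromatic number is at least $N^{26/27}$. Then some nonempty vertex set $W$ has no independent subset of size at least $|W|/\sqrt N$. Otherwise, repeated removal of independent sets would colour the graph with at most $\sqrt N\ln N+1$ colours. Assume that a configuration performs the task.

Every gate of $S$ is bounded above by one of its arguments. Choose such a parent for each node and call it the support. Following supports down to an input gives a **chain**. Values never increase up a chain, so it has at most $d+2$ value patterns. Chains may merge but do not cross. Add a fictitious chain of zeros just outside each border.

For two neighbours in a layer, their **bay** consists of the nodes strictly between their chains. All parents and children of a bay node lie in the bay or on these chains.

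Suppose two stimuli give the same values on both chains. Form a hybrid with the bay inputs of the first and the other inputs of the second. By induction on the layer, the hybrid has the first computation inside the bay and the second outside. For a chain node, note that its support has the same value in both computations, so its pair of parent values occurs in one of them. In particular, the hybrid has the output of the second stimulus.

Let the weight of a bay be the number of blocks that it contains entirely. Bays of layer 0 have weight 0. Supports of neighbours are at distance at most two, so the inputs of a bay are covered by at most two bays of the preceding layer and one further input. That input accounts for at most one further block. The two bays beside the apex have total weight at least 53. Hence a lowest bay of weight $m\ge13$ has $m\le25$. It meets at most 27 consecutive blocks, so it never meets two partners.

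Consider the $|W|^m$ positive items in which these $m$ blocks and their partners range over $W$, while all other blocks hold one fixed vertex. Group them by the values on the two chains. There are at most $(d+2)^2$ groups.

Hybrids within a group are accepted. Therefore the vertices used by a group in any one block form an independent set, and each group has fewer than $(|W|/\sqrt N)^m$ members. This gives $(d+2)^2>N^{13/2}$, contradicting $d=O(N^3)$. □

Lemmas 5 and 6 together prove the following.

**Theorem 2**

*If $F$ is intermediate, then $\mathrm{LTA}(F)$ is NP-complete under deterministic polynomial-time many-one reductions.*

## 6. The Intractability of Loading with Rich Sets

We hide the responses behind random keys, so that a successful network must store many of them. This idea comes from Hirahara's (2022) proof that learning programs is NP-hard. The use of inner products and short lists of candidate keys goes back to Goldreich and Levin (1989). For the triangle we also need a matching upper bound: depth $d$ must suffice to store and retrieve $\Omega(d^2)$ bits.

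**Lemma 7**

*Let $\mu\ge\log_2N$. A mesh can look up an entry of any table of $N$ words of $\mu$ bits using $O(\sqrt{N\mu}+\mu)$ new wires in each direction. The address and the result are on horizontal wires. A two-input gate on horizontal wires costs one new wire in each direction.*

**Proof:**

New wires are placed above or to the right of the old ones. Take $k=\lceil\sqrt{N/\mu}\,\rceil$ groups of $2\mu$ vertical wires, and copy the address onto the first half of each group. Add $\lceil N/k\rceil$ horizontal wires. Assign each table entry to its own pair of a horizontal wire and a group.

While crossing the first half of the group, the horizontal wire tests whether the address is that of its entry. If so, it writes the entry on the second half. Another $\mu$ horizontal wires collect the coordinatewise OR of the results of all groups.

For a gate, a vertical wire reads one operand, combines it with the other, and writes the result on a new horizontal wire. □

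An instance of **Label Cover** is a bipartite graph with edge set $E$, an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labelling $\ell$ of the vertices satisfies the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$.

We use the theorem of Moshkovitz and Raz (2010), in the form given by Manurangsi and Rubinstein (2017, Theorem 10). For every constant $\gamma>0$, a 3SAT formula of size $n$ reduces in polynomial time to a biregular instance of size $n^{1+o(1)}$ over a constant alphabet. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\gamma$.

**Theorem 3**

*Let $F$ be rich, and let $\varepsilon\in(0,1/2)$ and $K\ge4$ be constants. There is a randomized polynomial-time algorithm that maps each 3SAT formula of sufficiently large size $n$ to an instance $(d,T)$ with the following properties. The depth satisfies $d=n^{1/2+o(1)}$ and does not depend on the random choices.*

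*(a) If the formula is satisfiable, then $(d,T)$ is always performable over $F$.*

*(b) Suppose the formula is unsatisfiable. Let $H$ be any family of at most $2^{Kd^2}$ Boolean functions of $d+1$ variables, fixed independently of the random choices. With probability at least $1-2^{-d^2}$, every member of $H$ is correct on less than a fraction $1/2+\varepsilon$ of $T$.*

*In particular, (b) applies to the family of all triangles of depth $d$ with arbitrary gates.*

**Proof:**

**I) The task.** Take a Label Cover instance with a constant $\gamma$ to be fixed below. Replace each vertex of the smaller side by the same number of copies, each inheriting its constraints, so that the sides differ by a factor of at most two. Then take disjoint copies of the instance if necessary, so that the number $N$ of vertices is at least $n$. These operations preserve biregularity and the optimal fraction. Now $N=n^{1+o(1)}$, and each vertex meets at most a fraction $3/N$ of the edges.

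Put $q=|\Sigma|$ and $L=4^q/\varepsilon^2$. Choose $\lambda=\Theta(\log n)$ with $\lambda\ge4q$ and $2^{\lambda/2}\ge|E|L$. For every vertex $v$ and label $\alpha$, draw an independent uniform **key** $r_{v,\alpha}\in\{0,1\}^\lambda$.

For every edge $e=(u,v)$, every bit $b$, and all vectors $z_\alpha,z'_\alpha\in\{0,1\}^\lambda$ $(\alpha\in\Sigma)$, create an item with response $b$ and stimulus
$$\bigl(e,u,v,(z_\alpha,z'_\alpha,m_\alpha)_{\alpha\in\Sigma}\bigr),\qquad m_\alpha=b\oplus\langle r_{u,\alpha},z_\alpha\rangle\oplus\langle r_{v,\pi_e(\alpha)},z'_\alpha\rangle .$$
Each edge has $2^{2q\lambda+1}=n^{O(1)}$ distinct items, and the stimuli have $O(\log n)$ bits.

**II) The satisfiable case.** Given a labelling $\ell$ that satisfies all edges, tabulate the words $(\ell(v),r_{v,\ell(v)})$. They have at most $2\lambda$ bits. After looking up $u$ and $v$, a circuit of size $O(q\lambda)$ recovers $b$ from $m_{\ell(u)}$.

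By Lemma 7, for large $n$ this computation fits in a mesh of side $O(\sqrt{N\lambda})$, with an absolute constant. Lemmas 3 and 2(b) give a depth $d=\Theta(\sqrt{N\lambda})$ with
$$d^2\le CN\lambda,\tag{2}$$
where $C\ge1$ depends only on $F$. Let $T$ consist of the items under the resulting encoding and output sign. Neither these nor $d$ depend on the labelling or the keys. This proves (a).

Since $C$ does not depend on $\gamma$, we may now fix
$$B=4C(K+1),\qquad J=12B/\varepsilon,\qquad\gamma=\varepsilon/(2J^2).$$

**III) The unsatisfiable case.** Fix $h\in H$. Undo the encoding and the output sign, and write the outputs as $\pm1$. For each edge we obtain a function $h_e(z,z',m)$. Its Fourier coefficients are indexed by triples $(\xi,\xi',A)$ with $A\subseteq\Sigma$.

Call a coefficient heavy if $A\neq\emptyset$ and its absolute value is at least $\varepsilon2^{-q}$. By Parseval's identity, each edge has at most $L$ heavy coefficients. For each heavy coefficient of $e=(u,v)$, take the first label $\alpha\in A$. Record $\xi_\alpha$ as a guess for $r_{u,\alpha}$, and $\xi'_\alpha$ as a guess for $r_{v,\pi_e(\alpha)}$.

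Call a key **exposed** if one of its guesses is correct. The guesses depend on $h$ but not on the keys, and each key has at most $|E|L$ of them. Hence keys are exposed independently, each with probability at most $2^{-\lambda/2}$. By (2),
$$\Pr[\text{more than }BN\text{ keys are exposed}]\le2^{qN}2^{-\lambda BN/2}\le2^{-\lambda BN/4}\le2^{-(K+1)d^2}.\tag{3}$$

Suppose $h$ is correct on a fraction at least $1/2+\varepsilon$ of the items. Then at least a fraction $\varepsilon$ of the edges satisfy $\mathbb E[(-1)^bh_e]\ge\varepsilon$, where the average is over the items of $e$.

Expand $h_e$ and substitute the definition of $m_\alpha$. Averaging over $b,z,z'$ kills a character unless $|A|$ is odd and
$$(\xi_\alpha,\xi'_\alpha)=\begin{cases}(r_{u,\alpha},\,r_{v,\pi_e(\alpha)})&\text{for }\alpha\in A,\\(0,0)&\text{for }\alpha\notin A.\end{cases}$$
So the correlation is a sum of at most $2^q$ coefficients of this form, and one of them is heavy. Each of these edges therefore has a label $\alpha$ for which both $r_{u,\alpha}$ and $r_{v,\pi_e(\alpha)}$ are exposed.

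Assume that at most $BN$ keys are exposed. At most $\varepsilon N/12$ vertices have more than $J$ exposed keys, and they meet at most a fraction $\varepsilon/4$ of the edges. Give each vertex a uniformly random label among those with exposed keys, or any label if there is none. The expected fraction of satisfied edges is at least $3\varepsilon/(4J^2)>\gamma$, a contradiction.

Thus $h$ reaches the fraction $1/2+\varepsilon$ only in the event bounded by (3). A union bound over $H$ proves (b). The last assertion holds because there are $16^{d(d+1)/2}\le2^{4d^2}$ configurations. □

The **randomized exponential time hypothesis** states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$.

**Corollary**

*Let $F$ be a nonempty set of two-input Boolean functions.*

*(a) Assume $\mathrm{NP}\ne\mathrm{ZPP}$. Then $\mathrm{LTA}(F)$ is decidable in polynomial time if and only if $F$ is easy.*

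*(b) Assume the randomized exponential time hypothesis, and let $F$ be rich. Then for no $\delta>0$ does a bounded-error randomized algorithm solve $\mathrm{LTA}(F)$ in time $2^{O(d^{2-\delta})}|T|^{O(1)}$. For each fixed $\varepsilon\in(0,1/2)$, this holds even for distinguishing performable tasks from tasks on which no configuration reaches the fraction $1/2+\varepsilon$. Exhaustive search takes time $2^{O(d^2)}|T|$.*

**Proof:**

(a) Easy sets are covered by Theorem 1. For any other set, a polynomial algorithm would put 3SAT in coRP by Theorem 2 or 3. This implies $\mathrm{NP}=\mathrm{ZPP}$.

(b) By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), the hypothesis also excludes time $2^{o(n)}$ for formulas with $n$ variables and $O(n)$ clauses. Theorem 3 and the supposed algorithm would decide such formulas in time $2^{n^{1-\delta/2+o(1)}}n^{O(1)}$. □
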